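\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dP}{d_{\mathsf P}}
\newcommand{\lc}{\operatorname{lc}}

\title{Symbol-Pair List Decodability of Reed-Solomon Codes\\
on Powers of a Primitive Element: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xing and Yuan proved that an $[n,k]$ Reed-Solomon code over $\F_q$,
evaluated at consecutive powers of a primitive element, has at most $q$
codewords in any symbol-pair ball of radius $\frac23(n-k-2)$. For fixed
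relative distance in $(0,\frac34)$ and large $n$, this radius exceeds their
Johnson-type bound. We give a short, self-contained proof of this theorem.
One homogeneous linear system, with an equation for each pair error of three
codewords, shows that any three codewords in the ball are collinear. The proof
needs no interpolation through the received word, no extension field and no
Wronskian. A known counting step then lowers the list size from $q$ to $2$.
\end{abstract}

\section{Introduction}

When symbols are stored very densely, a reading device may see two neighbouring
symbols at once. Cassuto and Blaum~\cite{CB} modelled this situation by the
\emph{symbol-pair read channel}. The associated \emph{pair distance} counts the
adjacent pairs of coordinates on which two words differ. Asymptotic existence
results for this metric appear in~\cite{CL}, and its Singleton-type bound
in~\cite{Chee}.

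List decoding, which goes back to Elias~\cite{Elias} and Wozencraft~\cite{Woz},
asks for all codewords within a given distance of a received word. Liu, Xing
and Yuan~\cite{LXY} initiated its study in the pair metric. After establishing
analogues of the Gilbert-Varshamov and Johnson bounds for list decoding, they
showed that Reed-Solomon codes evaluated at consecutive powers of a primitive
element have lists of size at most $q$ at pair radius $\frac23(n-k-2)$. For
relative distance in $(0,\frac34)$, these codes therefore asymptotically beat
the Johnson-type bound~\cite[Theorems 4 and 5]{LXY}. This last result is the
subject of the present paper.

\subsection*{Previous results}
We know of two routes to the theorem, both from the theory of folded
Reed-Solomon codes~\cite{GR}.

The first route is interpolation. One fits a polynomial
$a_0(x)+a_1(x)y_1+a_2(x)y_2$ through all received pairs, following
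Vadhan~\cite{Vad}. Its degrees are balanced so that it exists and so that each
nearby message has enough agreements to satisfy a functional equation. One then
counts the solutions of that equation. In~\cite{LXY} this is done in the field
$\F_q[x]/(x^{q-1}-\gamma)$. Guruswami~\cite[Lemmas 3, 4 and 6]{Gur}, see
also~\cite{GW}, had replaced the extension field by a triangular linear system,
and his argument gives the simplest earlier proof known to us.
Sudan~\cite{Sud} gives a recent account of decoding with overlapping blocks.
Tamo~\cite{Tamo} and Srivastava~\cite{Sri} obtained list size two for folded
codes near two thirds of the distance.

The second route, due to Chen and Zhang~\cite{CZ} and simplified
in~\cite{GHKSS}, bounds the total distance from a word to several codewords. It
uses the folded Wronskian of Guruswami and Kopparty~\cite{GK}: one shows that
this determinant is nonzero, bounds the multiplicities of its roots by local
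ranks, and relates those ranks to the pattern of agreements. The theorem
of~\cite{CZ} is stated for disjoint blocks, but the method adapts to
overlapping pairs.

Reed-Solomon codes of large characteristic are now known to be list decodable
up to capacity even in the Hamming metric, with lists of polynomial
size~\cite{BCPZZ,HKS}. This does not cover the theorem of~\cite{LXY}, which
holds in every characteristic and has list size $q$.

\subsection*{Our results}
We prove the theorem of~\cite{LXY} for its whole range of parameters. For
evaluation points $1,\gamma,\dots,\gamma^{n-1}$, with $\gamma$ primitive and
$n\le q-1$, the proof gives list size $2$ at every radius below $\frac23(n-k)$.
For $n=q$ it does so at every radius below $\frac23(n-k-1)$. These improvements
are also within reach of the methods above; our contribution is the proof.

Its main step, Lemma~\ref{lem:three}, imposes linear conditions on three
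\emph{error vectors} instead of on the received word. Correct pairs then cost
nothing, and the radius enters through the single count
\[
3t\ \text{equations}\ <\ 2(n-k)\ \text{unknowns}.
\]
Compared with the first route, the polynomial $a_0$, the balancing of degrees
and the count of agreements all disappear. What remains of the functional
equation is a comparison of two leading coefficients. Like the second route,
the argument bounds the total distance to three codewords, but it uses no
determinant, root multiplicities or local ranks.

The other ingredients are known, and we prove them where they are used.
Lemma~\ref{lem:deg} is the two-term case of~\cite[Lemma 6]{Gur}. The step from
a line to two codewords is the argument of~\cite[Lemma 4.1]{Sri}. The idea of
annihilating an error vector is that of the classical error
locator~\cite{Pet,WB}.

\subsection*{Organization}
Section~2 fixes the notation. Section~3.1 proves the bound on the list size,
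and Section~3.2 compares the radius with the Johnson-type bound. Section~3.3,
on which the theorems do not depend, records the known algorithm for finding
the list.

\section{Preliminaries}

Let $\F_q$ be the field with $q$ elements and fix a primitive element $\gamma$.
We write $\F_q[x]_{<k}$ for the space of polynomials of degree less than $k$,
and $\lc(a)$ for the leading coefficient of a nonzero polynomial $a$.
Coordinates of vectors in $\F_q^n$ are indexed by $0,\dots,n-1$ and read
modulo~$n$.

\begin{defn}[Pair Distance]
For $\bx,\by\in\F_q^n$, put
\[
\dP(\bx,\by)=|\{0\le i\le n-1:\ (x_i,x_{i+1})\ne(y_i,y_{i+1})\}|.
\]
The pair weight of $\bx$ is $\dP(\bx,\mathbf 0)$.
\end{defn}

\begin{defn}[List Decodability]
A code $\mathcal C\subseteq\F_q^n$ is $(t,L)_{\mathsf P}$-list decodable if,
for each $\by\in\F_q^n$, at most $L$ codewords $\bc$ satisfy
$\dP(\by,\bc)\le t$. The condition is vacuous when $t<0$.
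\end{defn}

\begin{defn}[Reed-Solomon Code]
For $1\le k\le n\le q-1$, the code $RS[n,k]$ consists of the words
\[
\bc_f=(f(1),f(\gamma),\dots,f(\gamma^{n-1})),\qquad f\in\F_q[x]_{<k}.
\]
For $n=q$ and $1\le k\le q$, we take
$\bc_f=(f(1),f(\gamma),\dots,f(\gamma^{q-2}),f(0))$.
\end{defn}

The theorems of~\cite{LXY} allow $n=q$, although the code is defined there only
for $n\le q-1$. Our choice of the extra coordinate plays no role in
Theorem~\ref{thm:main}.

The Johnson-type bound of~\cite[Theorem 3]{LXY} for relative pair distance
$\delta$ is the relative radius
\[
J_q(\delta)=\frac{q^2-1}{q^2}\left(1-\sqrt{1-\frac{q^2\delta}{q^2-1}}\right).
\]
We use it only as a number to compare with.

\section{Reed-Solomon codes beyond the Johnson-type bound}

\subsection{An upper bound on the list size}

An error locator annihilates an error vector $\be$ through the equations
$a(\gamma^i)e_i=0$, at the price of one linear condition per error. In the pair
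metric we may use the equations $a(\gamma^i)e_i=b(\gamma^i)e_{i+1}$ instead.
The price is one condition per pair error, and there are twice as many
unknowns. The first lemma shows that the corresponding polynomial identity has
few solutions.

\begin{lemma}\label{lem:deg}
Let $k\le q-1$ and let $a,b\in\F_q[x]$ be not both zero. The solutions
$g\in\F_q[x]_{<k}$ of $a(x)g(x)=b(x)g(\gamma x)$ form an $\F_q$-space of
dimension at most one.
\end{lemma}
\begin{proof}
If $g\ne0$ is a solution, then $a$ and $b$ are both nonzero, and leading
coefficients give $\gamma^{\deg g}=\lc(a)/\lc(b)$. Since $\deg g<q-1$, all
nonzero solutions have the same degree. Hence any two monic solutions are
equal, as their difference is a solution of smaller degree.
\end{proof}

\begin{lemma}\label{lem:three}
Let $1\le k<n\le q-1$, $\by\in\F_q^n$ and $f_0,f_1,f_2\in\F_q[x]_{<k}$. If
\begin{equation}\label{eq:sum}
\dP(\by,\bc_{f_0})+\dP(\by,\bc_{f_1})+\dP(\by,\bc_{f_2})<2(n-k),
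\end{equation}
then $f_1-f_0$ and $f_2-f_0$ are linearly dependent over $\F_q$.
\end{lemma}
\begin{proof}
We seek $a,b\in\F_q[x]_{<n-k}$ such that each of the three vectors
$\be=\by-\bc_{f_j}$ satisfies
\begin{equation}\label{eq:kill}
a(\gamma^i)\,e_i=b(\gamma^i)\,e_{i+1}\qquad(0\le i\le n-2).
\end{equation}
An equation with $(e_i,e_{i+1})=(0,0)$ is trivial. By~\eqref{eq:sum}, fewer
than $2(n-k)$ homogeneous linear equations remain on the $2(n-k)$ coefficients
of $a$ and $b$. So there is a solution $(a,b)\ne(0,0)$.

Let $g$ be $f_1-f_0$ or $f_2-f_0$. The word $\bc_g$ is a difference of two of
the three vectors, so it satisfies~\eqref{eq:kill} too. Thus
$a(x)g(x)-b(x)g(\gamma x)$ has the $n-1$ roots $1,\gamma,\dots,\gamma^{n-2}$.
Its degree is at most $(n-k-1)+(k-1)=n-2$, so it is zero. Now apply
Lemma~\ref{lem:deg}.
\end{proof}

By Lemma~\ref{lem:three}, the codewords in a ball of radius below
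$\frac23(n-k)$ lie on one line. This already gives the list size $q$
of~\cite{LXY} for $n\le q-1$. It remains to lower $q$ to $2$ and to include the
length $n=q$.

\begin{theorem}\label{thm:main}
Let $1\le k\le n\le q$. The code $RS[n,k]$ is $(t,2)_{\mathsf P}$-list
decodable for every $t<\frac23(n-k)$ if $n\le q-1$, and for every
$t<\frac23(n-k-1)$ if $n=q$. In particular, in both cases it is
$(\tau n,q)_{\mathsf P}$-list decodable with
$\tau=\frac23\cdot\frac{n-k-2}{n}$.
\end{theorem}
\begin{proof}
We may assume $t\ge0$. Let $n\le q-1$, and suppose that three distinct
codewords $\bc_{f_j}$ are within pair distance $t$ of $\by$.
Then~\eqref{eq:sum} holds, so Lemma~\ref{lem:three} gives $f_j=f_0+\lambda_jg$
with $0\ne g\in\F_q[x]_{<k}$ and distinct $\lambda_j\in\F_q$. At least $n-k$
indices $0\le i\le n-2$ have $g(\gamma^i)\ne0$. At each of them the three
codewords have three different pairs, at least two of which differ from the
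pair of $\by$. This contradicts~\eqref{eq:sum}.

If $n=q$, then $t\ge0$ forces $k\le q-2$. Delete the last coordinate and apply
the first case to $RS[q-1,k]$. Deletion does not increase the pair weight of a
vector $\be$: the new pair $(e_{n-2},e_0)$ is nonzero only if one of the
removed pairs $(e_{n-2},e_{n-1})$, $(e_{n-1},e_0)$ is nonzero.
\end{proof}

\begin{rmk}
For $n\le q-1$, the proofs use only the first $n-1$ received pairs, and never
use that neighbouring received pairs share a symbol. They therefore apply to an
arbitrary received sequence in $(\F_q^2)^{n-1}$, which is the setting
of~\cite[Lemma 7]{LXY}.
\end{rmk}

\subsection{Comparison with the Johnson-type bound}

As in~\cite{LXY}, we express the radius in terms of the minimum pair distance,
whose value is well known.

\begin{lemma}\label{lem:dist}
For $2\le k<n\le q$, the minimum pair distance of $RS[n,k]$ is $n-k+2$.
\end{lemma}
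\begin{proof}
A nonzero codeword has Hamming weight $w\ge n-k+1$. If $w=n$, its pair weight
is $n\ge n-k+2$. Otherwise some zero coordinate is followed cyclically by a
nonzero one, and the pair weight is at least $w+1$. The codeword of
$\prod_{i=0}^{k-2}(x-\gamma^i)$ has exactly $k-2$ zero pairs, so the bound is
attained.
\end{proof}

\begin{theorem}\label{thm:johnson}
Let $2\le k<n\le q$, and let $\delta=(n-k+2)/n$ be the relative pair distance
of $RS[n,k]$. The code is $(\tau n,2)_{\mathsf P}$-list decodable with
$\tau=\frac23\delta-\frac8{3n}$. If $n\to\infty$ and
$\delta\to\delta_0\in(0,\frac34)$, then $\tau-J_q(\delta)$ tends to a positive
limit.
\end{theorem}
\begin{proof}
The value of $\delta$ comes from Lemma~\ref{lem:dist}. Since
$\tau n=\frac23(n-k-2)$, Theorem~\ref{thm:main} gives the list size. In the
limit we have $\tau\to\frac23\delta_0$. As $q\ge n\to\infty$ and
$\sqrt{1-\delta_0}>\frac12$, we also have
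\[
J_q(\delta)\to1-\sqrt{1-\delta_0}
=\frac{\delta_0}{1+\sqrt{1-\delta_0}}<\frac23\delta_0.\qedhere
\]
\end{proof}

This contains~\cite[Theorem 5]{LXY}, where it is assumed that $k\ge1+n/2$ and
that $n$ is proportional to $q$, and where the list size is $O(n)$.

\subsection{Finding the list}

A decoder does not know the error vectors, so it cannot
solve~\eqref{eq:kill} directly. Since~\cite{LXY} also provides an algorithm, we
record that the decoder of Vadhan and Guruswami~\cite{Vad,Gur} reaches our
radius. We claim no novelty for it.

\begin{prop}
Let $n$, $k$ and the integer $t\ge0$ be as in Theorem~\ref{thm:main}. The
codewords of $RS[n,k]$ within pair distance $t$ of a given $\by\in\F_q^n$ can
be found in time polynomial in $q$.
\end{prop}
\begin{proof}
For $n=q$, decode without the last coordinate and test the results. So let
$n\le q-1$ and put $m=\lfloor t/2\rfloor$. From $t+m\le\frac32t<n-k$ we get
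$k+m\le n-1-t$. The decoder solves two linear systems.
\begin{enumerate}
\item Find $a,b\in\F_q[x]_{<m+1}$ and $h\in\F_q[x]_{<k+m}$, not all zero, with
$a(\gamma^i)y_i-b(\gamma^i)y_{i+1}=h(\gamma^i)$ for $0\le i\le n-2$. If there
are none, output the empty list.
\item Find all $f\in\F_q[x]_{<k}$ with $a(x)f(x)-b(x)f(\gamma x)=h(x)$, and
output those with $\dP(\by,\bc_f)\le t$.
\end{enumerate}
Suppose that $\dP(\by,\bc_f)\le t$. Since $t<2(m+1)$, the
system~\eqref{eq:kill} for $\be=\by-\bc_f$ has a nonzero solution with degrees
at most $m$. Together with $h=a(x)f(x)-b(x)f(\gamma x)$, it solves Step~1.
Moreover, for \emph{any} solution of Step~1, the polynomial
$a(x)f(x)-b(x)f(\gamma x)-h(x)$ has degree less than $k+m$ and at least
$n-1-t$ roots, so it is zero. Hence $f$ is output.

Finally, $(a,b)\ne(0,0)$ in Step~1, since otherwise $h$ would have $n-1$ roots
and vanish too. By Lemma~\ref{lem:deg}, Step~2 has at most $q$ candidates to
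test.
\end{proof}

\end{document}
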